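\documentclass[10pt]{article}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\0}{\boldsymbol{0}}
\newcommand{\1}{\boldsymbol{1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\qm}{q_{\mix}}
\newcommand{\gm}{g_{\mix}}
\newcommand{\Zm}{Z_{\mix}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ELBO}{\mathcal{L}_{\mathrm{ELBO}}}
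\newcommand{\ELL}{\mathrm{ELL}}
\newcommand{\kld}[2]{\mathrm{KL}\left[#1\,\|\,#2\right]}
\newcommand{\expect}[2]{\mathbb{E}_{#1}\left[#2\right]}

\title{On a short proof of the invariance gap in variational inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood of an over-parametrised model is unchanged by many transformations of its parameters. Kurle et al.\ (2022) showed that, under two conditions, averaging a likelihood approximation over these transformations preserves the predictions and raises the evidence lower bound by a relative entropy, the invariance gap. Their proof rests on a mixture representation and three integral computations. In this work, we obtain both statements from a single line of integration. The reason is that the averaged approximation is itself an invariant likelihood, and predictive equivalence for this particular likelihood \emph{is} the gap formula. The proof needs neither an invariant prior nor a compact group, and it works under a weaker form of the first condition. We then recover the closed forms for the translation-invariant linear model, where one Gaussian marginal replaces the original block-matrix inversions.
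\end{abstract}

\section{Introduction}
Variational inference for Bayesian neural networks (BNNs) usually relies on a product of independent Gaussians, the \emph{mean-field} approximation. In wide networks, the best such approximation can ignore the data \citep{Coker}. \citet{Kurle} linked this behaviour to invariances of the likelihood. From one likelihood approximation they built a mean-field posterior $q_0$ and an \emph{invariance-abiding} posterior $\qm$. Their main result (Lemmas~1 and~2 in \citep{Kurle}) says that the two fit the data equally well, while their evidence lower bounds differ by exactly $\kld{q_0}{\qm}$.

Our aim is a simpler proof of this result. The original argument first rewrites $\qm$ as a weighted mixture of transformed copies of $q_0$. It then computes three double integrals, for the expected log-likelihood, the mixture weights and the regularisation term. We observe that the true likelihood does not appear in the conditions, so any invariant function may take its place. The constant function settles the normalisation, and the averaged likelihood approximation gives the gap. One integral remains, and it can be evaluated without the mixture. We state the theorem in Sec.~\ref{sec:main}. \emph{Its complete proof is App.~\ref{app:proof}}, which uses only Tonelli's theorem and the definition of relative entropy.

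We then turn to the two applications in \citep{Kurle}: translations in a linear model (Sec.~\ref{sec:linear}) and node permutations in BNNs (Sec.~\ref{sec:bnn}). A few statements of \citep{Kurle} need correction, and we note these where they arise. Sec.~\ref{sec:related} compares the proof with earlier arguments, and Sec.~\ref{sec:background} first fixes the setting.

\section{Background}\label{sec:background}
\paragraph{Variational objective.}
Let $p$ be a prior density for the parameters $\w\in\mathbb{R}^K$ and let $\ell(\w)=p(\mathcal{D}\mid\w)$ be the likelihood of a dataset $\mathcal{D}$. The evidence lower bound (ELBO) of a density $q$ is
\begin{equation}\label{eq:elbo}
\ELBO(q)=\ELL(q)-\kld{q}{p},\qquad \ELL(q):=\expect{q}{\ln\ell}.
\end{equation}

\paragraph{The two posterior approximations.}
Consider maps $t_r:\mathbb{R}^K\to\mathbb{R}^K$ and a $\sigma$-finite measure $\rho$ on the indices $r$. A function $h$ is \emph{invariant} if $h\circ t_r=h$ for every $r$. The likelihood $\ell$ is assumed to be invariant. Given a likelihood approximation $g_0\geq0$, the construction of \citep{Kurle} is
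\begin{equation}\label{eq:construction}
\gm:=\int g_0\circ t_r\,\rho(dr),\qquad
q_0:=\frac{p\,g_0}{Z_0},\qquad
\qm:=\frac{p\,\gm}{\Zm},
\end{equation}
with normalisation constants $Z_0,\Zm\in(0,\infty)$. In the mean-field case $p$ and $g_0$ are Gaussians with diagonal covariance, but the theorem does not need this.

\section{The invariance gap as a case of predictive equivalence}\label{sec:main}
\paragraph{Conditions.}
The first condition is that for every $r$ there are an index $\varphi(r)$ and a constant $c(r)\in(0,\infty)$ with
\begin{equation}\label{eq:c1}
p\cdot(g_0\circ t_r)=c(r)\cdot(q_0\circ t_{\varphi(r)}).
\end{equation}
The condition in \citep{Kurle} is the special case $c\equiv Z_0$. The second condition is that every $t_r$ preserves volume,
\begin{equation}\label{eq:c2}
\int F\circ t_r\,d\w=\int F\,d\w\qquad\text{for all }F\geq0,
\end{equation}
which for a diffeomorphism means $|\det\partial t_r/\partial\w|=1$.

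The framework of \citep[Sec.~3]{Kurle} also weights all equivalent parametrisations equally. What the proof of Lemma~2 there takes from this standing assumption is that
\begin{equation}\label{eq:uniform}
\gm\text{ is invariant.}
\end{equation}
This holds whenever the indices form a group, $t_r\circ t_s=t_{rs}$ and $\rho$ is right-invariant, since then $\gm\circ t_s=\int g_0\circ t_{rs}\,\rho(dr)=\gm$. The statement of that lemma does not repeat \eqref{eq:uniform}, but it is false without it (App.~\ref{app:scope}).

\paragraph{Main result.}
Parts (a) and (b) below contain Lemmas~1 and~2 of \citep{Kurle}, respectively.

\begin{thm}[Predictive equivalence and invariance gap]\label{thm:main}
Assume \eqref{eq:c1} and \eqref{eq:c2}.
\begin{enumerate}
\item[(a)] For every invariant $h:\mathbb{R}^K\to[-\infty,\infty]$,
\begin{equation}\label{eq:equiv}
\expect{\qm}{h}=\expect{q_0}{h},
\end{equation}
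where each side is defined if the other is. In particular, $\ELL(\qm)=\ELL(q_0)$.
\item[(b)] If also \eqref{eq:uniform} holds, then, in $[0,\infty]$,
\begin{equation}\label{eq:gap}
\kld{q_0}{p}=\kld{q_0}{\qm}+\kld{\qm}{p}.
\end{equation}
\end{enumerate}
\end{thm}

Taking $h(\w)=p(y\mid\x,\w)$ shows that the predictive distributions agree at every input $\x$ for which this function is invariant. If $\ELBO(q_0)$ is finite, inserting both parts in \eqref{eq:elbo} gives
\begin{equation}\label{eq:elbogap}
\ELBO(\qm)-\ELBO(q_0)=\kld{q_0}{p}-\kld{\qm}{p}=\kld{q_0}{\qm}.
\end{equation}
(The left-hand side is misprinted with the opposite sign in \citep{Kurle}.)

\paragraph{Why the gap is a relative entropy.}
By (a), the difference between the two ELBOs is the same for every invariant likelihood. We may therefore pretend that the likelihood is $\gm$. Then $\qm$ is the exact posterior, and the ELBO of $q_0$ falls short of that of the exact posterior by the relative entropy between them. In the proof, this step is the substitution $h=\ln(\gm/\Zm)$.

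\paragraph{Data-related bound.}
Suppose that $\ELBO(q_0)\geq\ELBO(p)$, both being finite. Rearranging this inequality as in \citep{Coker} and using \eqref{eq:gap} recovers the bound of \citep{Kurle} by the best possible gain in fit:
\[
\kld{q_0}{\qm}\leq\kld{q_0}{p}\leq\ELL(q_0)-\ELL(p)\leq\sup_{\w}\ln\ell(\w)-\ELL(p).
\]

\section{Translation invariance in linear models}\label{sec:linear}
We now specialise to a likelihood that depends on $\w$ only through $\x\T\w$, with $\x\neq\0$ and $K\geq2$. All statements in this section are derived in App.~\ref{app:linear}.

\paragraph{Model.}
The invariances are the translations $t_{\bu}(\w)=\w-\bu$ with $\bu\in U:=\x^{\perp}$, and $\rho$ is Lebesgue measure on $U$. We take $p=\N(\bmu,\bS)$ and $g_0=\N(\m,\V)$ with positive definite covariances. Here \eqref{eq:c2} and \eqref{eq:uniform} always hold, and \eqref{eq:c1} holds if and only if
\begin{equation}\label{eq:M}
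\M U\subseteq U,\qquad \M:=\bS(\bS+\V)^{-1}.
\end{equation}
This includes $\V\propto\bS$, and hence every case in which \citep{Kurle} evaluates the gap. The factor $c(\bu)$ is not constant, so the weaker form of \eqref{eq:c1} is needed for this application. App.~C of \citep{Kurle} asserts the condition for all diagonal covariances. That is too much: predictive equivalence is false whenever \eqref{eq:M} fails (Lemma~\ref{lem:sharp} in App.~\ref{app:scope}).

\subsection{The averaged likelihood as a marginal}
Integrating a density over the hyperplanes orthogonal to $\x$ yields the distribution of $\x\T\w$. Hence, with or without \eqref{eq:M},
\begin{align}
\gm(\w)&\propto\N\left(\x\T\w;\,\x\T\m,\,\x\T\V\x\right),\label{eq:gmix}\\
\qm&=\N\left(\bmu+\frac{\x\T(\m-\bmu)}{\x\T(\V+\bS)\x}\,\bS\x,\;
\bS-\frac{(\bS\x)(\bS\x)\T}{\x\T(\V+\bS)\x}\right).\label{eq:qmix}
\end{align}
This replaces the three applications of the Woodbury formula and the block-matrix computation in \citep[App.~D]{Kurle}. If $\bS=\hat\sigma^2\I$, $\V=\hat\lambda\I$ and $\m-\bmu$ is a multiple of $\x$, then
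\begin{equation}\label{eq:lingap}
\kld{q_0}{\qm}=\frac{K-1}{2}\,\psi\big(\hat\sigma^2/\hat\lambda\big),\qquad
\psi(s):=\ln(1+s)+\frac{1}{1+s}-1.
\end{equation}

\subsection{Optimal parametrisations}
Let $\x=\1$, $p=\N(\0,K\sigma_0^2\I)$ and $\V=\mathrm{Diag}(\blam)$. Suppose that $N$ observations of $\1\T\w/K$ with independent $\N(0,\sigma_y^2)$ noise have average $\bar y$, and write $\tau:=\sigma_y^2/N$. As functions of $\bth=(\m,\blam)$, the objectives $\ELBO(\qm)$ and $\ELBO(q_0)$ are maximised by
\begin{equation}\label{eq:optima}
\bth^*_{\mix}=\left(\bar y\,\1,\;K\tau\,\1\right),\qquad
\bth^*_0=\left(\frac{\sigma_0^2+K\tau}{\sigma_0^2+\tau}\,\bar y\,\1,\;K^2\tau\,\1\right),
\end{equation}
respectively. At $\bth^*_{\mix}$, the distribution $\qm$ is the true posterior and the gap grows linearly in $K$. At $\bth^*_0$, the gap is $O(1/K)$ and the predictive variance tends to that of the prior. The location in $\bth_0^*$ corrects the value $\bar y\,\1$ given in \citep[Sec.~4.3]{Kurle}. In this model the collapse affects the variance, while the mean stays exact.

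\section{Permutation invariance in Bayesian neural networks}\label{sec:bnn}
Relabelling the hidden nodes of a network acts on $\w$ through a finite group $\mathcal{P}$ of permutation matrices and preserves the network function. With $\rho$ the uniform distribution on $\mathcal{P}$, we have \eqref{eq:c2} and \eqref{eq:uniform}. If the prior is invariant, as a centred isotropic Gaussian is, then $p\cdot(g_0\circ t_r)=(p\,g_0)\circ t_r$. This is \eqref{eq:c1} with $\varphi(r)=r$ and $c\equiv Z_0$, so Theorem~\ref{thm:main} applies to every $g_0$. Moreover, $\qm=|\mathcal{P}|^{-1}\sum_r q_0\circ t_r\geq q_0/|\mathcal{P}|$, so the gap is at most $\ln|\mathcal{P}|$.

\section{Related work}\label{sec:related}
The construction and the theorem are due to \citet{Kurle}, following \citep{Moore,KurleBDL}. Our integral uses the same two tools as their Lemma~1, an exchange of integrals and a change of variables. The saving comes from applying them once, to an arbitrary invariant function. The mixture representation, the separate computation of its weights and the separate proof of Lemma~2 then become unnecessary.

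\citet{Gelberg} treat node permutations and express the gap as a difference of entropies, or a mutual information. They split the regularisation term into an entropy and a cross-entropy, which symmetrisation preserves because their prior is invariant. In quantum information, \citet{Gour} had already used that averaging over a compact group preserves the expected logarithm of an invariant state. This is the closest precedent for our substitution. Neither argument covers the full theorem, since for translations neither $p$ nor $\qm$ is invariant. Their \emph{ratio} is invariant, and our proof keeps it intact. The last step, in which equal expectations of a log-ratio yield a three-term identity, is the elementary one behind Csisz\'ar's Pythagorean identity \citep{Csiszar}.

Another line of work decomposes the relative entropy under a symmetrisation or quotient map, in order to sharpen PAC-Bayes bounds \citep{Lyle,Beck,Aladrah,Honavar}. To derive \eqref{eq:gap} from such a chain rule, one must still show that $q_0$ and $\qm$ agree on the quotient. That is part (a), after which the chain rule is not needed. Finally, \citet{Odgers} study the overestimation of predictive variance by mean-field inference in more general linear regression models.

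\section{Conclusion}
The mean-field and invariance-abiding approximations give the same expectation to every invariant function. For the log-likelihood this says that they fit the data equally well, and for the logarithm of the averaged likelihood approximation it is the formula for the invariance gap. The argument treats discrete and continuous invariances alike. It does not address how to compute the gap efficiently in layered models.

\appendix

\section{Notation}
All functions are measurable, and $t_r(\w)$ is jointly measurable in $(r,\w)$. An expectation is defined if the positive or the negative part of its integrand is integrable. The relative entropy is $\kld{q}{q'}:=\expect{q}{\ln(q/q')}\in[0,\infty]$. Its integrand always has an integrable negative part, because $q\ln(q'/q)\leq q'$. We write $\N(\m,\V)$ for the Gaussian density with mean $\m$ and covariance $\V$, and $\N(\w;\m,\V)$ for its value at $\w$.

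\section{Proof of predictive equivalence and the invariance gap}\label{app:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The positive and negative parts of $h$ are invariant, so we may assume $h\geq0$. Then
\[
\Zm\,\expect{\qm}{h}
=\iint h\,p\,(g_0\circ t_r)\,d\w\,\rho(dr)
=\int c(r)\int(h\,q_0)\circ t_{\varphi(r)}\,d\w\,\rho(dr)
=\Big(\int c\,d\rho\Big)\,\expect{q_0}{h},
\]
by Tonelli's theorem, then \eqref{eq:c1} and the invariance of $h$, and then \eqref{eq:c2}. The choice $h=1$ shows that $\int c\,d\rho=\Zm$, and \eqref{eq:equiv} follows.

(b) Apply (a) to $h=\ln(\gm/\Zm)$, which is invariant by \eqref{eq:uniform} and equals $\ln(\qm/p)$ wherever $p>0$. This gives
\[
\kld{\qm}{p}=\expect{q_0}{\ln(\qm/p)}.
\]
Adding $\kld{q_0}{\qm}=\expect{q_0}{\ln(q_0/\qm)}$ yields \eqref{eq:gap}.
\end{proof}

No further regularity is needed. The factor $c(r)=\int p\,(g_0\circ t_r)\,d\w$ is measurable whether or not $\varphi$ is. In (b), the two expectations being added lie in $[0,\infty]$, so their integrands have integrable negative parts. In particular, $0<\qm<\infty$ holds $q_0$-almost surely, and the addition is valid even if a term is infinite.

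\section{Translation invariance in linear models}\label{app:linear}
This appendix derives the statements of Sec.~\ref{sec:linear}.

\paragraph{Uniform measure.}
In \citep{Kurle}, $U$ is given linear coordinates $\boldsymbol{\Delta}\sim\N(\0,\beta^2\I)$ and $\beta\to\infty$. Constant factors of $\rho$ cancel in $\qm$, and $\exp(-\|\boldsymbol{\Delta}\|^2/2\beta^2)\uparrow1$. By monotone convergence, this limit gives the same $\qm$ as Lebesgue measure on $U$.

\paragraph{Conditions.}
Translation invariance of Lebesgue measure on $\mathbb{R}^K$ and on $U$ gives \eqref{eq:c2} and \eqref{eq:uniform}. The Gaussian $q_0$ has covariance $(\bS^{-1}+\V^{-1})^{-1}=\M\V$ and mean $\bmu+\M(\m-\bmu)$. Replacing $\m$ by $\m+\bu$ moves this mean by $\M\bu$, so
\[
p(\w)\,g_0(\w-\bu)=c(\bu)\,q_0(\w-\M\bu),\qquad c(\bu)=\N(\m+\bu;\,\bmu,\,\bS+\V).
\]
Distinct translates of $q_0$ are not proportional. Hence \eqref{eq:c1} is equivalent to \eqref{eq:M}, with $\varphi(\bu)=\M\bu$.

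\paragraph{Likelihood and posterior.}
Use an orthonormal basis whose first vector is $\x/\|\x\|$. Then $\gm$ is $g_0$ with the other $K-1$ coordinates integrated out, which is \eqref{eq:gmix}. Thus $\qm$ is the law of $\w\sim p$ given $z=\x\T\m$, where $z=\x\T\w+\epsilon$ with independent $\epsilon\sim\N(0,\x\T\V\x)$. The scalar $z$ has mean $\x\T\bmu$, variance $\x\T(\V+\bS)\x$ and covariance $\bS\x$ with $\w$. Gaussian conditioning gives \eqref{eq:qmix}.

\paragraph{Invariance gap.}
Under the assumptions of \eqref{eq:lingap}, $p$ and $g_0$ factorise in the same basis, and $\gm$ keeps only the first factor of $g_0$. So $q_0$ and $\qm$ are products with the same first factor. In each other coordinate they have equal means, and their variances are $\hat\sigma^2/(1+s)$ and $\hat\sigma^2$, where $s=\hat\sigma^2/\hat\lambda$. Each such coordinate contributes $\psi(s)/2$.

\paragraph{Optimal parameters.}
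Maximising the ELBO means minimising the relative entropy to the true posterior. The likelihood is proportional to $\N(\1\T\w;K\bar y,K^2\tau)$, which matches \eqref{eq:gmix} at $\bth^*_{\mix}$. There $\qm$ is the true posterior, and so it is optimal. This posterior has mean $\ba=\sigma_0^2\,\bar y\,\1/(\sigma_0^2+\tau)$ and precision $\bL=\I/(K\sigma_0^2)+\1\1\T/(K^2\tau)$. For $q=\N(\bb,\mathrm{Diag}(\mathbf{v}))$, we have the standard expression
\[
2\,\kld{q}{\N(\ba,\bL^{-1})}=(\bb-\ba)\T\bL(\bb-\ba)+\sum_k\left(\Lambda_{kk}v_k-\ln v_k\right)+\text{const},
\]
which is smallest at $\bb=\ba$ and $1/v_k=\Lambda_{kk}$. For $q=q_0$ we have $1/v_k=1/(K\sigma_0^2)+1/\lambda_k$ and $b_k=K\sigma_0^2\,m_k/(K\sigma_0^2+\lambda_k)$. Solving for $\lambda_k$ and $m_k$ gives $\bth_0^*$.

By \eqref{eq:lingap}, the gaps at $\bth^*_{\mix}$ and $\bth^*_0$ are $\frac{K-1}{2}\psi(\sigma_0^2/\tau)$ and $\frac{K-1}{2}\psi(\sigma_0^2/(K\tau))$. Since $\psi(0)=0$ and $\psi'(s)=s/(1+s)^2$, we have $0<\psi(s)\leq s^2/2$ for $s>0$. The first gap is therefore linear in $K$ and the second is $O(1/K)$. At $\bth_0^*$, the variance of $\1\T\w/K$ under $q_0$ is $K\tau\sigma_0^2/(K\tau+\sigma_0^2)$, which tends to the prior value $\sigma_0^2$.

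\section{Scope of the conditions}\label{app:scope}
The following facts are not used in the proofs above. They show that the two qualifications made in Secs.~\ref{sec:main} and~\ref{sec:linear} cannot be avoided by another proof.

\paragraph{Invariance of the averaged likelihood.}
Take $K=1$, $p=\N(0,1)$ and $g_0=\N(2,1)$, and let $\rho$ put unit mass on the single map $w\mapsto-w$. Then \eqref{eq:c1} holds with $c\equiv Z_0$, and so does \eqref{eq:c2}. The densities $q_0=\N(1,\frac12)$ and $\qm=\N(-1,\frac12)$ have the same relative entropy to $p$, but $\kld{q_0}{\qm}=4$. So \eqref{eq:uniform} cannot be dropped from part (b).

\paragraph{Anisotropic translations.}
The next argument uses the variational form of the parallel sum of matrices \citep{Anderson}.

\begin{lemma}\label{lem:sharp}
In the model of Sec.~\ref{sec:linear}, $\x\T\w$ has the same distribution under $q_0$ and $\qm$ if and only if \eqref{eq:M} holds.
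\end{lemma}
\begin{proof}
Sufficiency is Theorem~\ref{thm:main}(a). For necessity, consider the strictly convex quadratic $J(\bb)=(\x-\bb)\T\bS(\x-\bb)+\bb\T\V\bb$. Its minimiser is $\M\T\x$, and its minimum is $\x\T\M\V\x$, the variance of $\x\T\w$ under $q_0$. Its minimum over multiples of $\x$ is $(\x\T\bS\x)(\x\T\V\x)/(\x\T(\bS+\V)\x)$, which by \eqref{eq:qmix} is the variance under $\qm$. The two agree only if $\M\T\x$ is a multiple of $\x$, and this is equivalent to \eqref{eq:M}.
\end{proof}

For example, take $K=2$, $\x=\1$, $\bmu=\m=\0$, $\bS=\I$ and $\V=\mathrm{Diag}(1,3)$. The two variances are $5/4$ and $4/3$. The gap formula fails here too: since $\ln\gm=-(\1\T\w)^2/8+\text{const}$, the left-hand side of \eqref{eq:gap} exceeds the right-hand side by $\expect{q_0}{\ln\gm}-\expect{\qm}{\ln\gm}=1/96$.

\end{document}
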